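# An Eigenvalue Free Convergence Radius for Mahony's Newton Method on the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahony's Newton method on a Lie group uses a Hessian that is not symmetric. It is shown that when the method is used, in exact arithmetic, to diagonalize a real symmetric $N\times N$ matrix with distinct eigenvalues, its iterates depend on the matrix only through the eigenvectors. With the usual weights $1,\dots,N$ and $N\ge3$, the radius of convergence lies between $1/(9\sqrt{N-1})$ and $6/\sqrt{N-1}$, however close the eigenvalues are. A lower bound of the same order holds for repeated eigenvalues if a least norm step is taken. By contrast, the Riemannian Newton method for the same cost has radius $O(1/N)$ at a maximizer for every simple spectrum, and this radius tends to zero with the relative eigenvalue gap.

## 1. INTRODUCTION

A Newton iteration improves an approximate eigendecomposition rapidly, provided the approximation is already good enough. How good it must be is normally decided by the smallest gap between the eigenvalues. This is a serious restriction in online computation, where the previous estimate is the only starting point available and eigenvalues may drift together.

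Brockett (1991) expressed the diagonalization of $H_0=H_0^T\in\mathbb R^{N\times N}$ as the problem

$$
\begin{aligned}&\text{Maximize}\quad \phi(U)=\operatorname{tr}(DUH_0U^T),\qquad D=\operatorname{diag}(1,\dots,N),\\ &\text{subject to}\quad U\in \mathrm O(N).\end{aligned}
$$

There are several Newton methods for this problem. Smith (1994) used the Levi-Civita connection. Mahony (1996) used a nonsymmetric Hessian built from right invariant vector fields, and proposed the resulting algorithm for adaptive applications. Owren and Welfert (2000) treated zeros of general maps from a Lie group to its Lie algebra, and Mahony and Manton (2002) related such methods through the Cartan-Schouten connections. All are locally quadratically convergent. General convergence balls in terms of Lipschitz conditions are given by He, Wang, and Yao (2013) and by Argyros and Hilout (2015).

The explicit guarantees that I know for Newton type refinement of a full eigendecomposition involve the smallest gap $\gamma$. For the algorithm of Ogita and Aishima (2018), the condition recorded by Terao and Ozaki (2026, Theorem 1) requires an initial error below $\gamma/(10\sqrt N\|H_0\|)$, and clusters receive a separate treatment (Ogita and Aishima, 2019). The test of Khouja, Mourrain, and Yakoubsohn (2021, Theorem 3) requires a residual of order $\gamma^2$. The shrinking of basins near small gaps is studied for invariant subspace iterations by Absil et al. (2004).

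In this paper I ask how the basin of Mahony's algorithm depends on the eigenvalues of $H_0$. As long as they are distinct, it does not depend on them at all, and neither do the iterates. This appears not to have been noticed. It leaves one universal iteration on $\mathrm O(N)$, whose radius of convergence is determined below up to an absolute constant.

For a diagonal matrix with distinct entries, let $\kappa(\cdot)$ be the ratio of the largest to the smallest distance between two entries, so that $\kappa\ge N-1$. Suppose that $N\geq 3$ and that $H_0$ has distinct eigenvalues, forming the diagonal matrix $\Lambda$. The orders of the radii at a maximizer of $\phi$ are as follows.

| Method | Radius of convergence |
|---|---|
| Mahony's Hessian | exactly $N^{-1/2}$, for every $\Lambda$ |
| Transposed Hessian | exactly $\kappa(\Lambda)^{-1/2}$ |
| Riemannian Hessian | at most $\min\{N^{-1},\kappa(\Lambda)^{-1/2}\}$; at least $(N\kappa(\Lambda))^{-1/2}$, which is attained |

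Thus symmetrizing the Hessian loses a factor of order at least $\sqrt N$ for every such matrix. The first row cannot be proved by showing that the error decreases at each step, because the error can increase from a distance of order $1/N$. The proof uses a norm with two scales instead. It also yields a tracking theorem and an extension to repeated eigenvalues.

All results concern exact arithmetic. Eigenvectors remain sensitive to perturbation when $\gamma$ is small, so the working precision must still depend on $\gamma$.

Section 2 explains the independence for linear costs on an arbitrary compact Lie group. Section 3 derives the universal iteration and settles a question of Mahony about the uniqueness of the Newton step. Section 4 determines the radius, and Section 5 makes the comparison with the other Hessians.

## 2. NEWTON METHOD FOR LINEAR COSTS ON LIE GROUPS

Let $G$ be a compact Lie group with Lie algebra $\mathfrak g$, and let $\phi:G\to\mathbb R$ be smooth. For $X\in\mathfrak g$ write $\tilde X\phi(\sigma)=\frac{d}{dt}\phi(\exp(tX)\sigma)|_{t=0}$. Fix $s\in[0,1]$.

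**ALGORITHM 2.1** (Newton method with parameter $s$).
Find $X\in\mathfrak g$ such that, at $\sigma_k$,

$$\tilde Y\phi+(1-s)\tilde Y\tilde X\phi+s\tilde X\tilde Y\phi=0\qquad\text{for all }Y\in\mathfrak g.\tag{1}$$

Put $\sigma_{k+1}=\exp(X)\sigma_k$ and continue from $\sigma_{k+1}$.

The choice $s=0$ is the method of Mahony (1996, Algorithms 2.4 and 3.1). The choice $s=\frac12$ is the Riemannian Newton method for a bi-invariant metric. The choice $s=1$ transposes Mahony's Hessian, and is the Owren-Welfert iteration for the right trivialized gradient.

Suppose that $G$ acts orthogonally on a Euclidean space, and consider the cost $\phi(\sigma)=\langle\sigma a,b\rangle$. Let $\mathcal N(a)=(\mathfrak ga)^\perp$ be the normal space to the orbit at $a$.

**PROPOSITION 2.2.** *For $s=0$, Equation (1) at $\sigma$ is equivalent to*

$$b-Xb\in\sigma\mathcal N(a).\tag{2}$$

*Two vectors $a,a'$ give the same solution sets for all $b$ and $\sigma$ if and only if $\mathcal N(a')=\mathcal N(a)$. The set of such $a'$ lies in $\mathcal N(a)$. It has nonempty interior there if and only if $\mathfrak g\mathcal N(a)\perp\mathcal N(a)$, and in that case it is open and dense.*

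*Proof.* One has $\tilde Y\phi=\langle Y\sigma a,b\rangle$ and $\tilde Y\tilde X\phi=\langle XY\sigma a,b\rangle=-\langle Y\sigma a,Xb\rangle$. Hence (1) says that $b-Xb\in\mathcal N(\sigma a)=\sigma\mathcal N(a)$. At the identity, $X=0$ is a solution exactly when $b\in\mathcal N(a)$, so the solution sets determine $\mathcal N(a)$.

Since $\mathfrak g$ acts by skew symmetric maps, $a'\in\mathcal N(a')$. If $\mathcal N(a')=\mathcal N(a)$ on an open subset of $\mathcal N(a)$, then $\mathfrak g\mathcal N(a)\perp\mathcal N(a)$ by linearity. Conversely, this orthogonality gives $\mathcal N(a')\supseteq\mathcal N(a)$ for all $a'\in\mathcal N(a)$. Equality holds off the proper algebraic subset on which $\dim\mathfrak ga'<\dim\mathfrak ga$. ∎

Representations with a normal space of this kind are the polar representations of Dadok (1985). They include those underlying the symmetric and Hermitian eigenvalue problems and the singular value decomposition. In these examples, moving $a$ within $\mathcal N(a)$ changes the eigenvalues or singular values and keeps the corresponding vectors.

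## 3. SYMMETRIC EIGENVALUE PROBLEM

From now on $N\ge3$ and $D=\operatorname{diag}(d_1,\dots,d_N)$ has distinct entries. Write $\mathrm{Sk}(N)$ for the skew symmetric matrices, $\operatorname{dg}A$ for the diagonal part of $A$, and $\circ$ for the entrywise product. The spectral norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

Call $U_*\in\mathrm O(N)$ a *diagonalizer* if $U_*H_0U_*^T=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, with the eigenvalues in any order. For $U\in\mathrm O(N)$ put

$$Q=UU_*^T,\qquad H=UH_0U^T=Q\Lambda Q^T,\qquad w_{ij}=(\lambda_i-\lambda_j)(d_i-d_j).$$

For $\phi(U)=\operatorname{tr}(DH)$ one finds

$$\tilde Y\phi=\operatorname{tr}(Y[H,D]),\quad \tilde Y\tilde X\phi=\operatorname{tr}(Y[H,[D,X]]),\quad \tilde X\tilde Y\phi=\operatorname{tr}(Y[D,[H,X]]).$$

Thus (1) is the linear system

$$L_sX:=(1-s)[H,[D,X]]+s[D,[H,X]]=[D,H],\qquad X\in\mathrm{Sk}(N),\tag{3}$$

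and the update is $Q\mapsto e^XQ$. The case $s=0$ is Algorithm 4.3 of Mahony (1996), called *Mahony's method* below. (Equation (14) of that paper is printed with the opposite sign on the right. The sign in (3) is the one given by its Algorithm 3.1 and the proof of its Lemma 4.1.)

**THEOREM 3.1.** *Let $S=Q\circ Q$.*

(a) *The determinant of $L_0$ on $\mathrm{Sk}(N)$ is $\det S\cdot\prod_{i<j}w_{ij}$.*

(b) *Suppose that the $\lambda_i$ are distinct and that $S$ is nonsingular. Let $M$ be the diagonal matrix with diagonal $S^{-1}(d_1,\dots,d_N)^T$. Then the step of Mahony's method is determined by*

$$D+[D,X]=QMQ^T.\tag{4}$$

*In particular, the update is a map $Q\mapsto\Phi_D(Q)$ that does not involve $\Lambda$. Two commuting symmetric matrices, each with distinct eigenvalues, generate the same iterates from every $U_0$.*

*Proof.* (a) Changing the sign of a column of $Q$ affects neither $H$ nor $S$, so assume $\det Q=1$. Conjugation by $Q$ then has determinant one on both the symmetric and the skew symmetric matrices. Split the symmetric matrices into those that are diagonal and those with zero diagonal. The orthogonal map $A\mapsto Q^TAQ$ has compression $S^T$ to the first summand. By Jacobi's identity for complementary minors, its compression to the second summand also has determinant $\det S$.

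Now
$$L_0X=Q\,[\Lambda,\,Q^T[D,X]Q]\,Q^T,$$
and $[\Lambda,\cdot]$ annihilates diagonal matrices. Use the entries above the diagonal as coordinates. The maps $[D,\cdot]$ and $[\Lambda,\cdot]$ contribute the factors $\prod_{i<j}(d_i-d_j)$ and $\prod_{i<j}(\lambda_i-\lambda_j)$, which gives the formula.

(b) For $s=0$, Equation (3) says that the symmetric matrix $D+[D,X]$ commutes with $H$. This means that it equals $QMQ^T$ for some diagonal $M$. As $X$ ranges over $\mathrm{Sk}(N)$, the matrix $D+[D,X]$ ranges bijectively over the symmetric matrices with diagonal part $D$. The only condition on $M$ is therefore $\operatorname{dg}(QMQ^T)=D$, which is a linear system with matrix $S$. ∎

**LEMMA 3.2.** *If $Q$ is orthogonal, $P$ is a signed permutation matrix, and $\|Q-P\|\le\frac34$, then $\det(Q\circ Q)$ is nonzero and has the sign of $\det(P\circ P)$.*

*Proof.* For $Q'=QP^T$ one has $2-2Q'_{ii}=\|(Q'-I)e_i\|^2\le\frac9{16}$, so $(Q'_{ii})^2>\frac12$. The stochastic matrix $Q'\circ Q'$ is thus strictly diagonally dominant and has positive determinant. Finally, $Q\circ Q=(Q'\circ Q')(P\circ P)$. ∎

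**REMARK 3.3.** Mahony (1996, Remark 4.2) expected distinct eigenvalues to be necessary and sufficient for a unique Newton step. By Theorem 3.1 they are necessary, and they are sufficient exactly off the fixed set $\det(Q\circ Q)=0$. On that set there may be no solution. If $Q$ rotates the $(1,2)$ plane by $\pi/4$, then the first two diagonal entries of $QMQ^T$ agree for every diagonal $M$, and (4) is impossible.

**REMARK 3.4.** The step can be computed without knowing $Q$. Under the hypotheses of Theorem 3.1(b), $QMQ^T=p(H)$, where $p$ is the polynomial of degree less than $N$ determined by the $N$ linear equations $p(H)_{ii}=d_i$. For a cyclic vector $g$, obtainable by tridiagonalization,
$$H^j=[H^jg,\dots,H^{j+N-1}g]\,[g,\dots,H^{N-1}g]^{-1}.$$
Hence all the numbers $(H^j)_{ii}$, and then $p(H)$ and $X$, can be found in $O(N^3)$ arithmetic operations. Dense elimination in the Kronecker form of (3) takes $O(N^6)$. No claim of numerical stability is made for this formula.

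**REMARK 3.5.** Mahony's method linearizes the equation $[H_0,U^TDU]=0$, in which $H_0$ enters through a fixed linear map. Theorem 3.1(b) can therefore be read as an instance of the affine invariance of Newton's method (Deuflhard and Heindl, 1979). Equation (4) intersects a tangent space of an isospectral manifold with a linear space of matrices. The same construction occurs for *inverse* eigenvalue problems in Method III of Friedland, Nocedal, and Overton (1987), as interpreted by Chu (1992).

## 4. RADIUS OF CONVERGENCE

Let $\operatorname{dist}(U,V)$ be the infimum of $\|E\|_F/\sqrt2$ over $E\in\mathrm{Sk}(N)$ with $UV^T=e^E$. A plane rotation by $t\in[0,\pi]$ has distance $t$ from $I$, and $\|U-V\|\le\operatorname{dist}(U,V)$.

When the eigenvalues are distinct, define the radius $\rho_s$ at $U_*$ as the supremum of all $r$ with the following property: whenever $\operatorname{dist}(U_0,U_*)<r$, every system (3) met by the iteration is nonsingular and $U_k\to U_*$. In this section $\kappa=\kappa(D)$.

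**THEOREM 4.1.** *Let $H_0$ have distinct eigenvalues, and let $U_*$ be any diagonalizer. If $\|U_0-U_*\|<1/(9\sqrt\kappa)$, then Mahony's method is well defined and*

$$\|U_k-U_*\|\le\tfrac19\big(9\sqrt\kappa\,\|U_0-U_*\|\big)^{2^k}.\tag{5}$$

*Moreover,*

$$\frac1{9\sqrt\kappa}\le\rho_0\le\frac6{\sqrt\kappa}.$$

Equally spaced weights give the smallest value $\kappa=N-1$, so they maximize the radius up to an absolute factor. The proof occupies Sections 4.1-4.3.

Replacing $D$ by $c_1D+c_2I$ with $c_1\neq0$ does not alter the step. Assume therefore that the smallest distance between the $d_i$ is $1$. Centering $D$ then shows that $\|[D,F]\|\le\kappa\|F\|$ for every matrix $F$.

### 4.1. Two Adapted Norms

The iteration tolerates errors of constant size whose commutator with $D$ is also of constant size, and arbitrary errors of size $\kappa^{-1/2}$. A Newton step can convert the second kind into the first, so both must be measured together. For real $N\times N$ matrices define

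$$
\begin{aligned}
\|F\|_D&=\min\big\{\|F_1\|+\|[D,F_1]\|+\sqrt\kappa\,\|F_2\|\ :\ F=F_1+F_2\big\},\\
|W|_D&=\min\big\{\|A\|+\sqrt\kappa\,\|B\|\ :\ W=A+[D,B]\big\}.
\end{aligned}
$$

The first is a Peetre $K$-functional (Bergh and Löfström, 1976). Both norms are invariant under transposition, and directly from the definitions,

$$\|F\|\le\|F\|_D\le\sqrt\kappa\,\|F\|,\qquad \|I\|_D=1,\qquad\|\operatorname{dg}W\|\le|W|_D\le\|W\|.\tag{6}$$

**LEMMA 4.2.** *For all $F,G,W$ and all $Z\in\mathrm{Sk}(N)$:*

(a) $\|FG\|_D\le\|F\|_D\|G\|_D$.

(b) $|[D,F]G|_D\le\|F\|_D\|G\|_D$ *and* $|WG|_D\le|W|_D\|G\|_D$. *The same bounds hold with $G$ on the left.*

(c) $\|Z\|_D\le(1+\pi/2)\,|[D,Z]|_D$.

*Proof.* Take minimizing decompositions $F=F_1+F_2$ and $G=G_1+G_2$. Put $f_1=\|F_1\|+\|[D,F_1]\|$ and $f_2=\sqrt\kappa\|F_2\|$, and define $g_1,g_2$ likewise.

(a) Use $F_1G_1$ as the first part of $FG$. By the Leibniz rule it costs at most $f_1g_1$. The other three products, used as the second part, cost at most $f_1g_2+f_2g_1+f_2g_2$.

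(b) The Leibniz rule also gives

$$[D,F]G=\big([D,F_1]G+[D,F_2]G_2-F_2[D,G_1]\big)+[D,F_2G_1].$$

Since $\|[D,F_2]G_2\|\le\kappa\|F_2\|\|G_2\|=f_2g_2$, this decomposition costs at most

$$f_1(g_1+g_2)+f_2g_2+f_2\|[D,G_1]\|+f_2\|G_1\|=(f_1+f_2)(g_1+g_2).$$

If $W=A+[D,B]$, it follows that $|WG|_D\le(\|A\|+\|B\|_D)\|G\|_D$, and (6) gives the second bound. Transposition moves $G$ to the left.

(c) Take a minimizing decomposition $[D,Z]=A+[D,B]$. The left side is symmetric, so one may replace $A$ by its symmetric part and $B$ by its skew symmetric part. Then $Z-B$ has zero diagonal and $[D,Z-B]=A$.

The following argument is that of Bhatia, Davis, and McIntosh (1983). If $f\in L^1(\mathbb R)$ satisfies $\int f(t)e^{-it\xi}dt=1/\xi$ for $|\xi|\ge1$, then comparison of entries shows

$$Z-B=\int f(t)\,e^{-itD}Ae^{itD}\,dt.$$

By a theorem of Sz.-Nagy, the infimum of $\|f\|_{L^1}$ over such $f$ is $\pi/2$ (Bhatia, 1997, Section VII.2). Thus $\|Z-B\|\le\frac\pi2\|A\|$, and the decomposition $Z=(Z-B)+B$ proves (c). ∎

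### 4.2. Quadratic Convergence

Write $Q=I+F$ and $K=\frac12(F-F^T)$. Orthogonality gives $F=K-\frac12FF^T$, and hence, for any $X$,

$$e^XQ-I=\Big((e^X-I-X)+(X+K)+\tfrac12FF^T\Big)Q.\tag{7}$$

**LEMMA 4.3.** *If $Q$ is orthogonal and $\nu=\|Q-I\|_D\le\frac19$, then $\Phi_D(Q)$ is defined and $\|\Phi_D(Q)-I\|_D\le9\nu^2$.*

*Proof.* The step is defined by Lemma 3.2. For any diagonal $R$,

$$QRQ^T=R+[F,R]+[F,R]F^T.\tag{8}$$

Since $[F,R]$ has zero diagonal, $\|\operatorname{dg}(QRQ^T)-R\|\le2\nu^2\|R\|$. Putting $R=D$ in (8), taking symmetric parts, and applying Lemma 4.2(b) gives

$$QDQ^T=D-[D,K]+W,\qquad|W|_D\le\nu^2.\tag{9}$$

Now write $M=D+R$ in (4). That equation becomes

$$[D,X+K]=W+QRQ^T.$$

Its diagonal part is $\operatorname{dg}(QRQ^T)=-\operatorname{dg}W$, so $\|R\|\le\nu^2/(1-2\nu^2)\le\frac{81}{79}\nu^2$. Lemma 4.2(c) yields

$$\|X+K\|_D\le\big(1+\tfrac\pi2\big)\big(1+\tfrac{81}{79}\big)\nu^2\le6\nu^2.$$

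Consequently $x:=\|X\|_D\le\frac53\nu\le\frac5{27}$. By Lemma 4.2(a),

$$\|e^X-I-X\|_D\le e^x-1-x\le0.54x^2\le\tfrac32\nu^2.$$

Substitution in (7) bounds $\|e^XQ-I\|_D$ by $(\frac32+6+\frac12)\frac{10}9\nu^2\le9\nu^2$. ∎

Induction and (6) now give (5), and with it the lower bound for $\rho_0$. The lemma also supports the online use that Mahony proposed, with no assumption on how fast the eigenvalues move.

**COROLLARY 4.4.** *Let $H^{(0)},H^{(1)},\dots$ be symmetric matrices, each with distinct eigenvalues, with diagonalizers $V_k$ satisfying*
$$\|V_{k+1}-V_k\|\le\varepsilon\le\frac1{36\sqrt\kappa}.$$
*Suppose that $\|U_0-V_0\|\le\varepsilon$, and obtain $U_{k+1}$ from $U_k$ by one step of Mahony's method for $H^{(k+1)}$. Then $\|U_k-V_k\|\le36\kappa\varepsilon^2$ for all $k\ge1$.*

*Proof.* Put $\eta=\sqrt\kappa\,\varepsilon$ and $\nu_k=\|U_kV_k^T-I\|_D$, so that $\nu_0\le\eta$. If $\nu_k\le\eta$, then $\|U_kV_{k+1}^T-I\|_D\le2\eta$ by (6). Lemma 4.3 gives $\nu_{k+1}\le36\eta^2\le\eta$. ∎

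### 4.3. Sharpness

A rotation of a coordinate plane by $\pi/4$ makes $Q\circ Q$ singular. Hence $\rho_0\le\pi/4$, which proves the upper bound in Theorem 4.1 when $\kappa<50$.

Suppose that $\kappa\ge50$. Choose two weights at distance $1$, together with the weight farthest from their midpoint. After relabeling, translating, and possibly negating $D$, these are

$$d_1=-\tfrac12,\qquad d_2=\tfrac12,\qquad d_3=\ell\ge\kappa/2\ge25.$$

Let $u=(e_1+e_2)/\sqrt2$, and let $Q_t$ be the plane rotation with

$$Q_tu=u\cos t+e_3\sin t,\qquad Q_te_3=-u\sin t+e_3\cos t.$$

The step at $Q_t$ involves only the leading $3\times3$ block. Put $\tau=\tan t$ and $\alpha=\ell\tau^2/(2-\tau^2)$. Let $t$ run from $0$ to the first value $t_*$ at which $\alpha=\pi/2$. On this interval $t\le\tau\le\sqrt{\pi/\ell}<0.355$, so the step is defined and continuous in $t$ by Lemma 3.2.

Take

$$M=\frac{\operatorname{diag}(-1,1,0)}{2\cos t}+\frac{\ell+\alpha}{\cos^2t}\,e_3e_3^T-\alpha I.$$

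Using $(\ell+\alpha)\tau^2=2\alpha$, one checks that $Q_tMQ_t^T$ has diagonal $(-\frac12,\frac12,\ell)$. Its $(1,2)$, $(1,3)$ and $(2,3)$ entries are

$$\alpha,\qquad-\frac{\tau}{\sqrt2}\big(\ell+\alpha+\tfrac12\big),\qquad-\frac{\tau}{\sqrt2}\big(\ell+\alpha-\tfrac12\big).$$

By (4),

$$X_{12}=-\alpha,\qquad X_{13}=\frac\tau{\sqrt2}\Big(1+\frac\alpha{\ell+\frac12}\Big),\qquad X_{23}=\frac\tau{\sqrt2}\Big(1+\frac\alpha{\ell-\frac12}\Big).$$

Let $X^0=\alpha(e_2e_1^T-e_1e_2^T)$. The exponential is $1$-Lipschitz on $\mathrm{Sk}(N)$, so

$$\|\Phi_D(Q_t)-e^{X^0}\|\le\|X-X^0\|+t\le\tau\Big(2+\frac\alpha{\ell-\frac12}\Big)\le2.07\tau<\tfrac34.\tag{10}$$

At $t=t_*$ the matrix $e^{X^0}$ is a signed transposition. By Lemma 3.2, $\det(\Phi_D(Q_t)\circ\Phi_D(Q_t))$ is negative there, whereas it equals $1$ at $t=0$. For some intermediate $t$, the second Newton system is therefore singular. Hence

$$\rho_0\le t_*\le\sqrt{2\pi/\kappa},$$

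and Theorem 4.1 is proved. ∎

**REMARK 4.5.** In this example take $\tau=8/\ell$. Then $4\tau\le\alpha\le\pi/2$, and (10) gives

$$\|\Phi_D(Q_t)-I\|\ge2\sin(\alpha/2)-2.07\tau\ge1.5\tau>t.$$

So for $\kappa\ge50$ the first step can increase the error from a distance of at most $16/\kappa$. An argument that makes the distance to $U_*$ decrease monotonically can therefore certify a radius of order at most $1/\kappa$.

### 4.4. Repeated Eigenvalues

If $H_0$ has a repeated eigenvalue, then $L_0$ is singular everywhere. When (3) with $s=0$ is solvable, call the solution minimizing $\|[D,X]\|_F$ the *least norm step*.

**THEOREM 4.6.** *There is an absolute constant $C$ with the following property. Let $H_0$ be any real symmetric matrix, and suppose that $\|U_0-V\|<1/(C\sqrt\kappa)$ for some diagonalizer $V$. Then Mahony's method with the least norm step is well defined and converges to a diagonalizer $U_*$, with*

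$$\|U_k-U_*\|\le\big(C\sqrt\kappa\,\|U_0-V\|\big)^{2^k}.$$

*Proof.* Let $\Lambda=VH_0V^T$ and $Q=UV^T=I+F$, and suppose that $\nu=\|F\|_D\le\frac19$. Let $\mathcal B$ be the map that keeps the entries $(i,j)$ with $\lambda_i=\lambda_j$ and sets the others to zero. It is a contraction in the spectral norm and commutes with $[D,\cdot]$, so it is a contraction in both adapted norms. On symmetric matrices,
$$\mathcal P(A)=Q\,\mathcal B(Q^TAQ)\,Q^T$$
is the orthogonal projection onto those commuting with $H$.

For diagonal $R$ one has $\|Q^TRQ-R\|\le2\nu\|R\|$ and $\mathcal B(R)=R$. Hence $\|\mathcal P(R)-R\|\le4\nu\|R\|$. The map $R\mapsto\operatorname{dg}\mathcal P(R)$ is thus invertible, and its inverse has norm at most $\frac95$.

Choose a diagonal $M=D+R$ with $\operatorname{dg}\mathcal P(M)=D$. Then $D+[D,X]=\mathcal P(M)$ defines a solution of (3). Any other solution adds to $\mathcal P(M)$ a symmetric matrix $T$ with zero diagonal and $\mathcal P(T)=T$, and for such $T$ one has $\operatorname{tr}(\mathcal P(M)T)=\operatorname{tr}(MT)=0$. Since $\|D+[D,X]\|_F^2=\|D\|_F^2+\|[D,X]\|_F^2$, this $X$ is the least norm step.

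Put $K_0=\mathcal B(K)$, so that $\|K_0\|_D\le\nu$. Applying (9) to $Q^T$ gives

$$\mathcal B(Q^TDQ)=D+[D,K_0]+W_1,\qquad|W_1|_D\le\nu^2.$$

Conjugating by $Q$ and using (9) again gives $\mathcal P(D)=D-[D,K-K_0]+W_2$, where

$$W_2=W+F[D,K_0]Q^T+[D,K_0]F^T+QW_1Q^T.$$

Lemma 4.2(b) shows that $|W_2|_D\le4.4\nu^2$. The equation for the step is now

$$[D,X+K-K_0]=W_2+\mathcal P(R).$$

Its diagonal part gives $\|R\|\le8\nu^2$, and Lemma 4.2(c) then gives $\|X+K-K_0\|_D\le32\nu^2$.

Expand the product $e^X(I+K-\frac12FF^T)e^{-K_0}$. Its linear terms sum to $X+K-K_0$, so Lemma 4.2(a) yields

$$\|e^XQe^{-K_0}-I\|_D\le C_0\nu^2$$

for an absolute constant $C_0\ge9$. Since $K_0$ is skew symmetric and commutes with $\Lambda$, the matrix $e^{K_0}V$ is another diagonalizer, within $\nu$ of $V$.

Starting from $V_0=V$, one thus obtains diagonalizers $V_k$ for which $\nu_k=\|U_kV_k^T-I\|_D$ satisfies

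$$\nu_{k+1}\le C_0\nu_k^2,\qquad\|V_{k+1}-V_k\|\le\nu_k.$$

Take $C=2C_0$, so that $q=C_0\nu_0<\frac12$. Then $\nu_k\le q^{2^k}/C_0$, and $V_k$ converges to a diagonalizer $U_*$. Finally,
$$\|U_k-U_*\|\le\nu_k+\sum_{j\ge k}\nu_j\le q^{2^k}.\qquad∎$$

## 5. COMPARISON WITH THE OTHER NEWTON METHODS

In this section $d_1<\dots<d_N$ and $\lambda_1<\dots<\lambda_N$. Thus $U_*$ maximizes $\phi$, and $w_{ij}>0$ for $i\ne j$.

**THEOREM 5.1.**

(a) *For the transposed Hessian, $\frac19\kappa(\Lambda)^{-1/2}\le\rho_1\le6\kappa(\Lambda)^{-1/2}$.*

(b) *For $0<s<1$ and distinct indices $i,j,k$,*
$$\rho_s\le\frac\pi{2\sqrt{s(1-s)}}\,\frac{\sqrt{w_{ij}w_{ik}}}{w_{jk}}.$$

(c) *For $0\le s\le1$, $\rho_s\ge\frac1{220}\big(\kappa(D)\kappa(\Lambda)\big)^{-1/2}$.*

*Proof.* (a) Put $X=-QX'Q^T$. For $s=1$, Equation (3) becomes $[Q^TDQ,\Lambda+[\Lambda,X']]=0$. This is the equation for $s=0$ with $(Q,\Lambda,D)$ replaced by $(Q^T,D,\Lambda)$. Also $(e^XQ)^T=e^{X'}Q^T$. The iteration is therefore $Q^T\mapsto\Phi_\Lambda(Q^T)$, and Theorem 4.1 applies.

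(b) Let $Q$ rotate the $(j,k)$ plane by $t$. Let $A$ and $B$ be the restrictions of $H-\lambda_iI$ and $D-d_iI$ to this plane. The matrices $xe_i^T-e_ix^T$, with $x$ in the plane, form an invariant subspace of $L_s$, on which it acts by
$$x\mapsto\big((1-s)AB+sBA\big)x.$$

Write $AB=T+\frac g2J$, where $T$ is symmetric and $J$ is the rotation by $\pi/2$. Then $BA=T-\frac g2J$ and $|g|=\frac12w_{jk}|\sin2t|$. Since $\det(T+cJ)=\det T+c^2$ and $\det AB=w_{ij}w_{ik}$,

$$\det\big((1-s)AB+sBA\big)=w_{ij}w_{ik}-\tfrac14s(1-s)w_{jk}^2\sin^22t.$$

Put $y=2\sqrt{w_{ij}w_{ik}}\big/\big(\sqrt{s(1-s)}\,w_{jk}\big)$. If $y\le1$, then $L_s$ is singular at $t=\frac12\arcsin y\le\pi y/4$. If $y>1$, take $t=\pi/4$ and $X=e_je_k^T-e_ke_j^T$. Then $[D,X]$ commutes with $H$ and $[H,X]$ is diagonal, so $L_sX=0$. In both cases $\rho_s\le\pi y/4$.

(c) Scale $D$ and $\Lambda$ to have smallest gap $1$. The first step is to rewrite the cost using dual potentials for the assignment problem. Choose a continuous increasing function $h$ with $h(d_i)=\lambda_i$, and put

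$$c_{ij}=\int_{d_j}^{d_i}\big(h(t)-\lambda_j\big)\,dt,\qquad\beta(A,B)=\sum_{i,j}c_{ij}A_{ij}B_{ij}.$$

Then $c_{ij}\ge0$, $c_{ii}=0$, and $c_{ij}+c_{ji}=w_{ij}$. Because $Q\circ Q$ is doubly stochastic,
$$\phi(U)=\operatorname{tr}(D\Lambda)-\beta(Q,Q).$$

Let $\omega_{ij}=(1+|d_i-d_j|)(1+|\lambda_i-\lambda_j|)$ and $\|A\|_\omega^2=\sum\omega_{ij}A_{ij}^2$. This norm is submultiplicative, since $\omega_{ik}\le\omega_{ij}\omega_{jk}$. For $i\ne j$ one has $w_{ij}\le\omega_{ij}\le4w_{ij}$, and therefore

$$|\beta(A,B)|\le\|A\|_\omega\|B\|_\omega,\qquad\beta(Y,Y)\ge\tfrac18\|Y\|_\omega^2\quad\text{for }Y\in\mathrm{Sk}(N).$$

Let $Q=I+F$ with $\nu=\|F\|_\omega\le\frac1{100}$, and note that $\|AQ\|_\omega\le(1+\nu)\|A\|_\omega$. As $\beta(I,\cdot)=0$, Equation (1) reads

$$\beta(X,Y)+e(X,Y)=-\beta(F,Y)-\beta(F,YF),$$

where

$$e(X,Y)=\beta(XF,Y)+\beta(XQ,YF)+\beta\big(F,((1-s)XY+sYX)Q\big).$$

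Here $|e(X,Y)|\le4\nu\|X\|_\omega\|Y\|_\omega$. Hence $(\beta+e)(Y,Y)\ge\frac1{16}\|Y\|_\omega^2$, and the Newton system is nonsingular.

With $K$ as in Section 4.2, the matrix $Z=X+K$ satisfies

$$(\beta+e)(Z,Y)=\tfrac12\beta(FF^T,Y)-\beta(F,YF)+e(K,Y).$$

Taking $Y=Z$ gives $\|Z\|_\omega\le88\nu^2$. Thus $\|X\|_\omega\le2\nu$ and $\|e^X-I-X\|_\omega\le4\nu^2$. By (7), $\|e^XQ-I\|_\omega\le100\nu^2$, so the iteration converges whenever $\nu<\frac1{100}$.

Since $N\ge3$, both $\kappa(D)$ and $\kappa(\Lambda)$ are at least $2$, and so $\omega_{ij}\le\frac94\kappa(D)\kappa(\Lambda)$. It follows that

$$\nu\le\tfrac32\sqrt{2\kappa(D)\kappa(\Lambda)}\,\operatorname{dist}(U,U_*),$$

which proves (c). ∎

**COROLLARY 5.2.** *Let $D=\operatorname{diag}(1,\dots,N)$. For $0<s<1$ and every simple spectrum,*

$$\rho_s\le\frac\pi{2\sqrt{s(1-s)}}\min\Big\{\frac2N,\ \frac1{\sqrt{\kappa(\Lambda)}}\Big\}.$$

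*Consequently $s=0$ is the only parameter in $[0,1]$ whose radius is bounded away from zero over all simple spectra of a given size $N\ge3$. If the smallest gap is $\lambda_2-\lambda_1$, then*

$$\frac1{220}\le\rho_{1/2}\sqrt{(N-1)\kappa(\Lambda)}\le\pi.$$

*Proof.* Let the smallest gap be $\gamma=\lambda_{m+1}-\lambda_m$. Consider the triples $(j,i,k)=(m,m+1,N)$ and $(m+1,m,1)$. For either triple, if $k\ne i$, then $w_{ij}=\gamma$ and $w_{ik}\le w_{jk}$, so

$$\frac{\sqrt{w_{ij}w_{ik}}}{w_{jk}}\le\sqrt{\frac\gamma{w_{jk}}}.$$

One of the triples has $|j-k|\ge N/2>1$, and hence $k\neq i$ and $w_{jk}\ge\gamma N^2/4$. One of them has $|\lambda_j-\lambda_k|\ge\frac12(\lambda_N-\lambda_1+\gamma)>\gamma$, and hence $|j-k|\ge2$ and $w_{jk}\ge\lambda_N-\lambda_1$. Theorem 5.1(b) gives the first assertion.

The second assertion follows from the first, together with Theorems 4.1 and 5.1(a). If $m=1$, the first triple has $w_{jk}/\gamma=(N-1)\kappa(\Lambda)$, and Theorem 5.1(b) and (c) give the last. ∎

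**REMARK 5.3.** For equally spaced eigenvalues, $\rho_{1/2}$ has order exactly $1/N$, and no simple spectrum gives a larger order. Mahony's method has radius of order $N^{-1/2}$ for all of them. These are worst case statements: the upper bounds exhibit starting points from which an iteration meets a singular system, and they do not describe the behavior from a typical starting point.
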